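# Subagging without a penalty: minimax sparse regression by voting over interpolating fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lasso fits that are computed on random subsamples and combined by an average or by a vote. The penalty may be zero, in which case every fit interpolates its noise. The design and the noise are Gaussian, and the coefficient vector is $s$-sparse and polynomially bounded.

Suppose that the design covariance has unit diagonal and bounded condition number, that $p\ge n^{1+\gamma}$, and that $s\log p=o(n)$. We prove that a vote over unpenalized fits attains the minimax rate $\sigma^2s\log p/n$ when the subsample sizes are uniform between $\alpha n$ and $2\alpha n$, for a small constant $\alpha$. This needs no irrepresentable condition and no knowledge of $s$, $\sigma$ or the covariance. The plain average of the same fits attains this rate when $sp$ is polynomially larger than $n^2$, and fails to when $sp\log p=o(n^2)$.

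For independent features with $n=O(p)$ and $s\log^2p=o(n)$, the unpenalized vote comes within any fixed factor $1+\eta$ of the sharp minimax risk. For independent features we also determine the worst-case risk of the plain average, for all subsample sizes $s\log p\ll N\ll p$ and all penalties up to the usual order. The analysis of correlated designs rests on an exact finite-sample formula for the law of basis pursuit.

## 1. Introduction

Subagging fits an estimator on many subsamples and combines the results (Breiman, 1996; Bühlmann and Yu, 2002). In sparse regression the combination usually includes a vote on which variables to keep (Bach, 2008; Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013).

Bradic (2016) proposed a principle for such schemes. Each subsample Lasso should be under-regularized, the vote should remove the resulting variance, and the outcome should be as accurate as an optimal full-sample procedure. For kernel ridge regression, which is linear in the response, Zhang, Duchi and Wainwright (2015) proved a principle of this kind. For the Lasso, later optimality results relied on explicit debiasing of tuned fits (Lee et al., 2017; Battey et al., 2018).

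We examine the principle for estimation risk, including its extreme form with no regularization at all. The model is
$$Y=X\beta^*+\varepsilon,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$.

With zero penalty the Lasso becomes basis pursuit, the interpolator of smallest $\ell_1$ norm. By itself this is a poor estimator (Muthukumar et al., 2020; Chatterji and Long, 2022). For $\Sigma=I$, under conditions on the dimension and the signal, Wang, Donhauser and Yang (2022) showed that its squared error is of order $\sigma^2/\log(p/n)$. Donhauser et al. (2022) obtained polynomial rates by abandoning the $\ell_1$ norm for an $\ell_q$ norm with $1<q<2$.

Ensembles of unpenalized fits are understood mainly when $n$ and $p$ are proportional. Averages of least squares fits then behave like ridge regression (LeJeune, Javadi and Baraniuk, 2020; Patil, Du and Kuchibhotla, 2023). The closest work to ours is Koriyama et al. (2024), who derive the limiting risk of subagged regularized M-estimators, including the Lasso, for isotropic designs. Those limits do not address rates of convergence for sparse signals.

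Our results have three parts.

1. We derive the exact law of one basis pursuit fit, for every $\Sigma$ and $\beta^*$ (Theorem 1).
2. We show that a vote over such fits is minimax rate optimal for well-conditioned $\Sigma$ when $p\ge n^{1+\gamma}$ and the subsample size is randomized (Theorem 2). For $\Sigma=I$ it approaches the sharp constant (Theorem 3 and Corollary 1).
3. We determine what is lost by averaging without a vote (Proposition 1 and, for $\Sigma=I$, Theorem 4).

The principle also has a limit. For $\Sigma=I$ and $s\log p\ll N\ll p$, a fit on $N$ observations shrinks large coefficients by at least about $\sigma\sqrt{2\log(p/N)/N}$, however small the penalty. So when $p\ge n^{1+\gamma}$, such subsamples cannot give the optimal rate if $N=o(n)$.

We write $\|\cdot\|$ for the Euclidean norm, $S$ for the support of $\beta^*$, and $X_j$ for a column of $X$. The standard normal densities on $\mathbb R$ and $\mathbb R^p$ are $\varphi$ and $\varphi_p$, and $\mathbb G$ is the standard Gaussian measure on $\mathbb R^p$. Soft thresholding is $\operatorname{st}(x,t)=\operatorname{sign}(x)(|x|-t)_+$. Limits are taken as $n\to\infty$.

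Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses them. Sections 5–7 contain the proofs.

## 2. Averaged and Voted Sub-Lasso Estimators

For $I\subset\{1,\dots,n\}$ of size $N<p$ and $\lambda>0$, the sub-Lasso is
$$\hat\beta_I=\arg\min_b\Big\{\frac1{2N}\|Y_I-X_Ib\|^2+\lambda\|b\|_1\Big\}.$$
For $\lambda=0$ it is $\arg\min\{\|b\|_1:X_Ib=Y_I\}$. In both cases the solution is almost surely unique.

Draw $I_1,\dots,I_B$ independently, each uniform among the subsets of its size. The size is a fixed $N$ unless stated otherwise. Put
$$\bar\beta=\frac1B\sum_{k=1}^B\hat\beta_{I_k},\qquad \pi_j=\frac1B\sum_{k=1}^B1\{\hat\beta_{I_k,j}\ne0\}.$$
The value $B=\infty$ means the expectation over the draw. For a fixed threshold $\tau\in(0,1)$, the voted estimator is
$$\hat S=\{j:\pi_j\ge\tau\},\qquad \hat\beta^{\rm v}_j=\bar\beta_j\,1\{j\in\hat S\}.$$

This is the vote-then-average form used by Bradic (2016). We use a plain selection frequency and overlapping subsamples, where that paper intersects disjoint blocks. We also omit its positive row weights, which have no effect when $\lambda=0$.

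We measure performance by
$$R(\hat\beta)=\sup_{\beta^*\in\Theta}E\|\hat\beta-\beta^*\|^2,\qquad \Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le p\sigma\},\quad s\ge1.$$
The norm bound serves only to control the loss on very rare events.

## 3. Theoretical Properties

**Condition 1.** $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa$.

**Condition 2.** $N\le n$, $\ p/N\to\infty$, $\ s\log p/N\to0$ and $0\le\lambda=O(\sigma\sqrt{\log p/N})$.

Condition 1 does not imply the irrepresentable condition. Define
$$t_0=\sqrt{2\log(p/N)},\qquad t_*=\max\{t_0,\lambda\sqrt N/\sigma\},\qquad R^*=\frac{2\sigma^2s\log(p/s)}n.$$

The benchmark $R^*$ is the known sharp minimax level for $\Sigma=I$ (Su and Candès, 2016). We record its lower half for our class.

**Lemma 1.** *Under Condition 1, if $p/s\to\infty$ and $\log p=o(n)$, every estimator has $R(\hat\beta)\ge(1-o(1))R^*$.*

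### 3.1 The law of one interpolating fit

Take $\sigma=1$. To a vector $b$ and a subgradient $g\in\partial\|b\|_1$ associate
$$h=\Sigma^{1/2}(b-\beta^*),\qquad w=\Sigma^{-1/2}g.$$
For $r,t>0$ and $\zeta\in\mathbb R^p$, exactly one such pair $(b,g)$ satisfies
$$\zeta=rh+tw.\tag{2}$$
Indeed, (2) is the optimality condition of the strictly convex problem
$$\min_b\ \tfrac r2\|\Sigma^{1/2}(b-\beta^*)\|^2-\langle\Sigma^{1/2}\zeta,b\rangle+t\|b\|_1 .$$
With $(r,t)$ fixed and $\zeta\sim\mathbb G$, we call (2) the *Gaussian model*.

Let $A$ be the support of $b$. Let $h_E,w_E$ be the orthogonal projections of $h,w$ on $E=\Sigma^{1/2}\mathbb R^A$, and put
$$\mathcal J=\|w_E\|^2-\frac{\|w_E\|^2\|h_E\|^2-\langle h_E,w_E\rangle^2}{1+\|h\|^2}.$$
Then $0\le\mathcal J\le\|w_E\|^2=g_A^T\Sigma_{AA}^{-1}g_A$.

**Theorem 1.** *Let $\sigma=1$ and $2\le N<p$, and let $\Sigma\succ0$ and $\beta^*$ be arbitrary. Let $b$ be the basis pursuit fit on $N$ observations, and let $v$ be its Lagrange multiplier, so that $g=X_I^Tv\in\partial\|b\|_1$. With an independent $\chi^2\sim\chi^2_{N-1}$, set*
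$$t=1/\|v\|,\qquad r=\chi/\sqrt{1+\|h\|^2},\qquad \zeta=rh+tw.$$
*Then $(\zeta,r,t)$ has density*
$$2(N-1)\,\frac{t\,\mathcal J}{r^2}\ \varphi\big(r-t\langle h,w\rangle\big)\ 1\{\|b\|_0=N\}\ \varphi_p(\zeta),\tag{3}$$
*where $b,h,w$ are the functions of $(\zeta,r,t)$ defined by (2).*

**Remark 1.** The Gaussian model is the fixed-design model that Celentano, Montanari and Wei (2023) use to approximate the Lasso. We need probabilities as small as $N/p$ for single coordinates, which is why we derive an identity. The proof is a Kac–Rice computation. Related ideas are the joint density of a Lasso fit and its subgradient (Zhou, 2014) and the angle formulas for randomly projected polytopes (Affentranger and Schneider, 1992).

### 3.2 Efficiency and optimality of the vote

**Theorem 2.** *Assume Condition 1 and let $\lambda=0$. Fix $\gamma\in(0,1/2]$ and $\tau\in(0,1)$. There is $\alpha_0(\gamma,\tau)>0$ such that the following holds for each fixed $\alpha\in(0,\alpha_0]$.*

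*Put $N_0=\lfloor\alpha n\rfloor$. Draw each subsample size independently from a law on $\{N_0,\dots,2N_0\}$ whose atoms are at most $D/N_0$, where $1\le D\le N_0$. Suppose that*
$$s\log p=o(n),\qquad p\ge(Dn)^{1+\gamma},\qquad B/\log p\to\infty.$$
*Then, for large $n$ and a constant $C=C(\kappa,\gamma,\tau,\alpha)$,*
$$R(\hat\beta^{\rm v})\le C\sigma^2\frac{s\log p}n,\qquad \sup_{\Theta}E|\hat S|\le Cs,\tag{4}$$
$$R(\bar\beta)\le C\sigma^2\Big\{\frac{s\log p}n+\Big(\frac{Dn}p\Big)^{1-\gamma}+\frac1B\Big\}.\tag{5}$$

Here $\log(p/s)\asymp\log p$, so (4) is the minimax rate.

**Remark 2.** Uniformly distributed sizes give $D=1$. The vote is then rate optimal for $p\ge n^{1+\gamma}$. It solves slightly more than $\log p$ linear programs and uses none of $s$, $\sigma$, $\Sigma$ or $\kappa$. The average with $B\ge n$ is rate optimal if $sp\ge n^{2+2\gamma}$. A fixed size corresponds to $D=N_0$, so (4) covers fixed sizes when $p\ge n^{2+2\gamma}$.

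For independent features we obtain constants, with a fixed size and any admissible penalty.

**Theorem 3.** *Let $\Sigma=I$. Assume Condition 2, $\log n=O(\log p)$ and $B/\log p\to\infty$. Then*
$$(1-o(1))\frac{s\,t_*^2}N\ \le\ \frac{R(\hat\beta^{\rm v})}{\sigma^2}\ \le\ (1+o(1))\frac{s\,t_*^2}N+\frac pN\exp\Big\{-(1-o(1))\frac{n\,t_*^2}{2N}\Big\}.$$

**Corollary 1.** *Let $\Sigma=I$, $\lambda=0$, $n=O(p)$, $s\log^2p=o(n)$ and $B/\log p\to\infty$. Fix $\eta>0$, and let $N<p$ be the largest integer with*
$$\frac N{\log(p/N)}\le\frac n{(1+\eta)\log(p/s)}.\tag{6}$$
*Then $R(\hat\beta^{\rm v})=(1+\eta+o(1))R^*$.*

**Remark 3.** Rule (6) equates the implicit penalty $\sigma t_0/\sqrt N$ of an interpolating fit with the full-sample penalty $\sigma\sqrt{2(1+\eta)\log(p/s)/n}$. It does not involve $\sigma$. By the lower bound in Theorem 3, no admissible penalty compensates for a smaller $N$.

### 3.3 Inefficiency of plain averaging

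**Proposition 1.** *Let $\Sigma$ have unit diagonal. If every fit satisfies $X_I\hat\beta_I=Y_I$, then for every $\beta^*$, every $B$ and every law of the size $N$,*
$$E\|\bar\beta-\beta^*\|^2\ge\sigma^2(EN)^2/(np).$$

For a single interpolator, a bound of order $n/p$ is due to Muthukumar et al. (2020). Proposition 1 shows that, for $D=1$, the exponent $1-\gamma$ in (5) cannot be raised above one. It also shows that averaging interpolators of size proportional to $n$ misses the minimax rate when $sp\log p=o(n^2)$.

**Theorem 4.** *Let $\Sigma=I$ and $B=\infty$, assume Condition 2, and put $\alpha=N/n$. Then*
$$\frac{R(\bar\beta)}{\sigma^2}=(1+o(1))\frac{s\,t_*^2}N+\frac pn\exp\Big\{-(1+o(1))\frac{t_*^2}{1+\alpha}\Big\}.$$

**Corollary 2.** *In Theorem 4, let $p=n^{a_1+o(1)}$ and $s=n^{a_2+o(1)}$ with $0\le a_2<1<a_1$.*

*(a) For fixed $\alpha\in(0,1]$, the smallest limit of $R(\bar\beta)/R^*$ over penalties allowed by Condition 2 is*
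$$\frac1\alpha\max\Big\{\frac{1+\alpha}2,\ \frac{a_1-1}{a_1-a_2}\Big\}.$$

*(b) For $\lambda=0$ and fixed $\alpha\in(0,1]$,*
$$R(\bar\beta)/\sigma^2=(2+o(1))\frac{s\log(p/n)}{\alpha n}+\Big(\frac np\Big)^{\frac{1-\alpha}{1+\alpha}+o(1)}.$$

*(c) For $\lambda=0$ and $a_1+a_2<2$, the best risk over sizes allowed by Condition 2 is $\sigma^2\{s^2/(np)\}^{1/3}n^{o(1)}$. This exceeds $R^*$ by a power of $n$.*

**Remark 4.** By (b), subagging with any fixed fraction $\alpha<1$ makes the error of basis pursuit polynomially small. By (a), averaging over half-samples costs a factor of at least $3/2$ under the best admissible penalty. Corollary 1 shows that a vote with a suitable subsample size avoids any such fixed loss.

## 4. Discussion

In the regimes above, the error of an interpolating fit has two parts. The first is shrinkage on $O(s)$ coordinates, of the size a tuned Lasso would apply. The second is spread over about $N$ spurious coordinates, each selected with small probability. Averaging reduces the second part only polynomially, whereas the vote removes it. The subsample size then plays the role of the penalty.

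The results have limits. The proofs use Gaussian designs and Gaussian noise. Sharp constants and positive penalties are treated only for $\Sigma=I$. For correlated designs with $p$ below $n^2$ we randomize the subsample size, and we do not know whether this is necessary. We bound the size of $\hat S$ but do not claim exact support recovery. Finally, optimal rates without knowledge of $\sigma$ are available by other means, such as the square-root Lasso (Belloni, Chernozhukov and Wang, 2011). What is new here is that resampling and voting alone achieve them.

## 5. Preliminary Lemmas

By scaling, take $\sigma=1$. A probability or other quantity is *negligible* if it is $O(p^{-M})$ for every $M$, uniformly over $\beta^*\in\Theta$ and over coordinates. Under Condition 2, $e^{-cN}$ is negligible for each fixed $c>0$.

We use the following standard facts, in which $G$ is a standard Gaussian matrix.

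**(F1) Concentration.** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $P(f-Ef\ge x)\le e^{-x^2/(2L^2)}$. Hence two sets of Gaussian measure at least $\delta$ lie within distance $2\sqrt{2\log(1/\delta)}$ of each other.

**(F2) Gordon (1985, 1988).** Let $G$ be $N\times p$, let $T\subset\mathbb R^p$ be bounded, and put $\ell(T)=\int\sup_{a\in T}\langle\zeta,a\rangle\,d\mathbb G$. Then
$$E\min_{\|u\|=1}\sup_{a\in T}u^TGa\ge\ell(T)-\sqrt N\sup_{a\in T}\|a\|.$$
If $T$ lies in the unit sphere, then $E\inf_{a\in T}\|Ga\|\ge\sqrt{N-1}-\ell(T)$. For $k\le N$, the singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

**(F3) Hoeffding (1948, 1963).** For a U-statistic $U_n$ of order $N$ with square-integrable kernel, $n\operatorname{Var}U_n$ is nonincreasing in $n$. If the kernel takes values in $[0,1]$ and has mean at most $\theta<x$, then $P(U_n\ge x)\le(2\theta^x)^{\lfloor n/N\rfloor}$.

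**(F4) Gaussian Brascamp–Lieb inequality** (Chen, Dafnis and Paouris, 2015). If matrices $O_1,\dots,O_q$ each have orthonormal rows and $\sum_iO_i^TO_i\preceq2I$, then $E\prod_i\psi(O_iG)\le\|\psi\|_{L^2}^q$ for $\psi\ge0$.

**(F5) Rice formula** (Azaïs and Wschebor, 2009, Theorem 6.2). Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$. Suppose that each $Z(x)$ has a nondegenerate law and that almost surely $Z$ has no degenerate zero. Then its zeros have intensity $E[|\det Z'(x)|\mid Z(x)=0]\,p_{Z(x)}(0)$.

For a single fit we drop the index $I$ and write $b=\hat\beta_I$. With $\mu=N\lambda$, its optimality conditions are
$$\varepsilon=X(b-\beta^*)+\mu v,\qquad g=X^Tv\in\partial\|b\|_1.\tag{7}$$

**Lemma 2.** *Assume Conditions 1 and 2 and fix $\eta>0$. Outside a negligible event,*
$$\|b-\beta^*\|\le C(\kappa),\qquad\|t_*v-\varepsilon/\sqrt N\|\le\eta.$$
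*Moreover $E\|b-\beta^*\|^k\le p^{C_k}$ for each fixed $k$.*

The next lemma uses a leave-one-out argument, in the spirit of Javanmard and Montanari (2018). Put
$$z_j=\langle X_j,\varepsilon\rangle/\sqrt N,\qquad e_j=\sqrt Nb_j-\operatorname{st}(\sqrt N\beta_j^*+z_j,\,t_*),$$
$$\mathcal B_j=\{|e_j|>\eta t_*\}\cup\{\beta^*_j=0,\ b_j\ne0,\ \operatorname{sign}(b_j)z_j<(1-\eta)t_*\}.$$

**Lemma 3.** *Let $\Sigma=I$ and assume Condition 2. For fixed $\eta\in(0,1/2)$, $k$ and $M$, and for large $n$,*
$$E[(1+|e_j|^k)1_{\mathcal B_j}]\le e^{-Mt_*^2}.$$

Lemmas 4 and 5 are in the setting of Theorem 2, with $t_0$ evaluated at $N_0$ and $\eta\in(0,1/2)$ fixed. By Lemma 2 and chi-square concentration, there are constants $c_0,C_0$ such that, outside a negligible event, the variables of Theorem 1 satisfy $\|h\|\le C_0$ and
$$(r,t)\in\mathcal R=[c_0\sqrt{N_0},\,2\sqrt{N_0}]\times[(1-\eta)t_0,\,(1+\eta)t_0].$$

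**Lemma 4.** *Fix $M$. For a fit of random size and any jointly measurable family of sets $\mathcal C_{r,t}\subset\mathbb R^p$, for large $n$,*
$$P(\zeta\in\mathcal C_{r,t})\le CD\log^2p\ \sup_{\mathcal R}\mathbb G(\mathcal C_{r,t})+p^{-M}.$$

**Lemma 5.** *Fix $M$. For each $(r,t)\in\mathcal R$ there is a nonrandom set $J=J(r,t)\supset S$, measurable in $(r,t)$ and of size at most $Cs$, such that in the Gaussian model:*

*(i) $P(b_j\ne0)\le2(N_0/p)^{(1-\eta)^4}$ for $j\notin J$;*

*(ii) with probability at least $1-p^{-M-2}$,*
$$\|(b-\beta^*)_J\|^2\le Cs\log p/n\quad\text{and}\quad\max_{j\notin J}b_j^2\le C\log p/n.\tag{8}$$

The last lemma controls the dependence between overlapping subsamples.

**Lemma 6.** *Let $W$ be a standard Gaussian matrix with $N$ rows. Let $F(W)\in[0,1]$ have mean $\theta$ and satisfy $F(OW)=F(W)$ for all orthogonal $O$. Let $\psi$ be its conditional expectation given $m$ of the rows. If $q\ge2$ is an integer and $100qm\le N$, then*
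$$\|\psi\|_{L^2}\le\theta^{1-1/q}+2e^{-N/(800q)}.$$

## 6. Proofs of the Main Results

### 6.1 Proof of Theorem 1

Write $X=G\Sigma^{1/2}$. Almost surely any $N$ columns of $X$ are linearly independent, $Y$ is not in the span of $N-1$ columns, and no $v$ has $|X_j^Tv|=1$ for more than $N$ indices. Hence $(b,v)$ is unique and $\|b\|_0=N$.

Fix a support $A$ of size $N$ and the signs $g_A$. Split vectors along $E=\Sigma^{1/2}\mathbb R^A$ and $E^\perp=\Sigma^{-1/2}\mathbb R^{A^c}$. For this pattern, $h_\perp$ and $w_E$ are constants, while $(h_E,w_\perp)$ ranges over the region where $\operatorname{sign}(b_A)=g_A$ and $\|g\|_\infty\le1$. The fit has this pattern exactly when the Gaussian field
$$Z(h_E,w_\perp,v)=(Gh-\varepsilon,\ G^Tv-w),\qquad v\ne0,$$
has a zero in that region.

Let $G_E$ be the restriction of $G$ to $E$. The Jacobian matrix of $Z$ is block triangular, with diagonal blocks $G_E$, $G_E^T$ and $-I$. So $|\det Z'|=\det(G_E)^2$, which is almost surely positive, and (F5) applies.

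Rotate $\mathbb R^N$ so that $v$ points along the first axis, and put $t=1/\|v\|$. The equation $G^Tv=w$ fixes the first row of $G$ at $tw$. Thus
$$p_Z(0)=t^p\varphi_p(tw)\,\varphi(t\langle h,w\rangle)\,\{2\pi(1+\|h\|^2)\}^{-(N-1)/2}.$$

Given $Z=0$, the other rows are independent $N(0,\,I-hh^T/(1+\|h\|^2))$. Project them on the orthogonal complement of $w_E$ in $E$. A $k\times k$ matrix with independent $N(0,\Gamma)$ rows has expected squared determinant $k!\det\Gamma$. Therefore
$$E[\det(G_E)^2\mid Z=0]=(N-1)!\,t^2\mathcal J.$$

Integrating over the direction of $v$ replaces $dv$ by $2\pi^{N/2}\Gamma(N/2)^{-1}t^{-N-1}dt$. The conditional density of $r$ is
$$\frac{(1+\|h\|^2)^{(N-1)/2}\,r^{N-2}e^{-r^2(1+\|h\|^2)/2}}{2^{(N-3)/2}\,\Gamma((N-1)/2)}.$$
Multiply these factors and use $\Gamma(N/2)\Gamma((N-1)/2)=2^{2-N}\sqrt\pi\,(N-2)!$. The density of $(h_E,w_\perp,r,t)$ on this pattern is
$$2(N-1)\,\mathcal J\,t^{p-N+1}r^{N-2}\,\varphi_p(tw)\,\varphi(t\langle h,w\rangle)\,e^{-r^2(1+\|h\|^2)/2}.$$

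The last three factors have product $\varphi_p(rh+tw)\,\varphi(r-t\langle h,w\rangle)$. For fixed $(r,t)$ we have $d\zeta=r^Nt^{p-N}dh_E\,dw_\perp$. Different patterns give disjoint sets of $\zeta$, by uniqueness in (2). Summing over patterns gives (3). ∎

### 6.2 Proof of Theorem 2

Put $\rho=Dn/p\le p^{-\gamma/2}$ and $\eta=\gamma^2/100$. Include the auxiliary variable $\chi$ of Theorem 1 in each draw of a subsample. A bar denotes the average over draws.

**Step I: decomposing one fit.** Let $J=J(r,t)$ be the set from Lemma 5 at the random pair $(r,t)$, with $J=S$ outside $\mathcal R$. Let $\mathcal A$ be the event (8). Write $b-\beta^*=H+T+Q$, where
$$H=(b-\beta^*)_J1_{\mathcal A},\qquad T=b_{J^c}1_{\mathcal A},\qquad Q=(b-\beta^*)1_{\mathcal A^c}.$$

Lemmas 4 and 5 give $P(\mathcal A^c)\le2p^{-M}$. Fix $M\ge2$ so large that the moment bound in Lemma 2 gives $E\|Q\|^2\le1/p$. The same two lemmas give
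$$\theta_j:=P(T_j\ne0)\le C\rho\,p^{4\eta}\log^2p+p^{-M}\le\theta:=\rho^{1-\gamma/4},$$
because $\rho^{-\gamma/4}\ge p^{\gamma^2/8}$. Also $\sum_j\theta_j\le2N_0$. By Jensen's inequality,
$$E\|\bar H\|^2+E\|\bar Q\|^2\le E\|H\|^2+E\|Q\|^2\le Cs\log p/n.\tag{9}$$

**Step II: the vote.** The event $\mathcal K_j=\{T_j\ne0\}\cup\mathcal A^c$ has probability at most $2\theta\le2p^{-\gamma/4}$. A draw can be generated by choosing $2N_0$ observations and then subsampling them. Hence the conditional probability of $\mathcal K_j$ given the data is a U-statistic of order $2N_0$ with kernel in $[0,1]$.

By (F3), this U-statistic exceeds $\tau/4$ with probability at most $p^{-4}$, once $\alpha_0(\gamma,\tau)$ is small enough. Since $B/\log p\to\infty$, the frequency of $\mathcal K_j$ among the $B$ draws differs from it by less than $\tau/4$, outside a negligible event. So with probability at least $1-2p^{-3}$, every $\mathcal K_j$ has frequency below $\tau/2$.

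If a fit selects $j$, then $j\in J$ or $\mathcal K_j$ occurs. On the event above, each $j\in\hat S$ therefore lies in $J$ for at least a fraction $\tau/2$ of the draws. This gives $|\hat S|\le2Cs/\tau$ on that event, and hence $E|\hat S|\le Cs$.

For $j\notin\hat S$, more than a fraction $1-\tau$ of the fits have $b_j=0$. Since $S\subset J$,
$$\|\hat\beta^{\rm v}-\beta^*\|^2\le3\|\bar H\|^2+3\|\bar Q\|^2+C|\hat S|\frac{\log p}n+\frac{\overline{\|H\|^2}+\overline{\|Q\|^2}}{1-\tau}.$$
Together with (9), this proves (4).

**Step III: the average.** Let $T,T'$ come from independent draws $I,I'$ on the same data. Lemma 2 gives $E\|T\|^2\le C$, so
$$E\|\bar T\|^2\le\frac CB+\frac{C\log p}n\sum_jP(T_j\ne0,\ T_j'\ne0).$$

Take $q=\lceil8/\gamma\rceil$ and $\alpha_0\le1/(800q)$. Given the sizes, $|I\cap I'|$ is hypergeometric with mean at most $4\alpha N_0$. So it is at most $N_0/(100q)$ outside a negligible event.

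The fit $b$ and the number $t$ are unchanged when $(X_I\Sigma^{-1/2},\varepsilon_I)$ is multiplied on the left by an orthogonal matrix. Thus Lemma 6 applies to $F=P(T_j\ne0\mid X_I,Y_I)$.

Given $I$, $I'$ and their common rows, the two fits are independent. Apply the Cauchy–Schwarz inequality and Lemma 6, and then Jensen's inequality over the two independent sizes. Up to negligible terms,
$$\sum_jP(T_j\ne0,\ T'_j\ne0)\le\sum_j\theta_j^{2-2/q}\le2N_0\,\theta^{1-2/q}\le2N_0\,\rho^{1-\gamma/2}.$$
Since $\rho^{\gamma/2}\log p\to0$, this and (9) prove (5). ∎

### 6.3 Proof of Theorem 3

Write $t=t_*$ and $\alpha=N/n$. Note that $t\to\infty$ and $t^2=O(\log p)$. We first record three consequences of Lemma 3.

For every coordinate, $L=|z_j|+|e_j|$ satisfies
$$\sqrt N|b_j-\beta^*_j|\le t+L,\qquad EL^2=o(t^2).\tag{10}$$
If $\beta_j^*=1$, then $t=o(\sqrt N)$ and Jensen's inequality give
$$E\big|\sqrt N(\bar\beta_j-1)+t\big|=o(t).\tag{11}$$
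If $\beta^*_j=0$, then $V=\sqrt Nb_j$ has bounded moments of each fixed order. Outside $\mathcal B_j$ it satisfies
$$Vz_j\ge0,\qquad 1\{|z_j|\ge(1+2\eta)t\}\le|V|\le|z_j|\,1\{|z_j|\ge(1-\eta)t\}.\tag{12}$$

**Signal coordinates.** If $j\in\hat S$, (10) bounds $\sqrt N|\hat\beta^{\rm v}_j-\beta^*_j|$ by $t+\bar L$. If $j\notin\hat S$, then $L\ge\sqrt N|\beta^*_j|-t$ for at least a fraction $1-\tau$ of the fits. In both cases
$$\sqrt N|\hat\beta_j^{\rm v}-\beta_j^*|\le t+\bar L/(1-\tau).$$
So the signal coordinates contribute at most $(1+o(1))st^2/N$.

When $\beta^*$ has $s$ entries equal to one, each of their errors is either $|\bar\beta_j-1|$ or $1$. The lower bound of the theorem then follows from (11).

**Null coordinates.** Suppose that $\pi_j\ge\tau$. Outside a negligible event, at least a fraction $3\tau/4$ of all $N$-subsets select $j$. So one of the following holds:

- $\mathcal B_j$ occurs on at least a fraction $\tau/4$ of the subsets;
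- the score $z_{I,j}$ of subset $I$ satisfies $|z_{I,j}|\ge(1-\eta)t$ on at least a fraction $\tau/2$ of them.

By (F3) and Lemma 3 with $M$ large, the first has probability at most $e^{-t^2/\alpha}$.

For the second, put
$$Z=n^{-1/2}\sum_{i=1}^nX_{ij}\varepsilon_i,\qquad W^2=n^{-1}\sum_{i=1}^nX_{ij}^2\varepsilon_i^2.$$
Over a uniform $I$, the score $z_{I,j}$ has mean $\sqrt\alpha Z$ and variance at most $W^2$. Chebyshev's inequality then forces $\sqrt\alpha|Z|\ge(1-2\eta)t$ or $W\ge\eta t\sqrt{\tau/2}$.

Outside a negligible event, $\|\varepsilon\|^2\le(1+\eta)n$ and $\|\varepsilon\|_\infty^2\le\sqrt{N\log p}=o(N)$. Condition on such an $\varepsilon$. Then $Z$ is centered normal with variance at most $1+\eta$. The variable $W$ has mean at most $2$ and is Lipschitz in $X_j$ with squared constant $o(\alpha)$. By (F1), and because $\eta$ is arbitrary,
$$P(\pi_j\ge\tau)\le e^{-(1-o(1))t^2/(2\alpha)}+\text{negligible}.$$

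Hölder's inequality gives $NE(\hat\beta_j^{\rm v})^2\le C_kP(\pi_j\ge\tau)^{1-1/k}$ for every fixed $k$. Summing over $j$ completes the proof. ∎

*Proof of Corollary 1.* The function $x/\log(p/x)$ is increasing on $(0,p)$. The right side of (6) is $o(p)$, and its ratio to $s\log p$ tends to infinity. Hence $p/N\to\infty$ and $N/(s\log p)\to\infty$. Since $N\ge s$, (6) also gives $N\le n$. So Theorem 3 applies, with $nt_0^2/(2N)=(1+\eta+o(1))\log(p/s)$. Its first term is $(1+\eta+o(1))R^*$ and its second is $o(s/N)$. ∎

### 6.4 Proof of Proposition 1

We may assume that the risk is finite. Rows outside $I$ are independent of the fit, and $X_I(\hat\beta_I-\beta^*)=\varepsilon_I$. Thus
$$E\langle\bar\beta-\beta^*,X^T\varepsilon\rangle=E\|\varepsilon_I\|^2=EN.$$
Also $E\|X^T\varepsilon\|^2=np$. The Cauchy–Schwarz inequality gives the result. ∎

### 6.5 Proof of Theorem 4

Write $t=t_*$. By (10) and (11), the signal coordinates contribute at most $(1+o(1))st^2/N$, with asymptotic equality when $\beta^*$ has $s$ entries equal to one. There are $(1-o(1))p$ null coordinates. It remains to show, uniformly over them and over $\Theta$, that
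$$NE\bar\beta_j^2=\alpha\exp\{-(1+o(1))t^2/(1+\alpha)\}.\tag{13}$$
By passing to subsequences, assume that $\alpha$ converges.

**Case 1: the limit is positive.** Let $(V,z)$ and $(V',z')$ be the values of $(\sqrt Nb_j,z_j)$ on independent subsets $I,I'$. The left side of (13) is $EVV'$.

Given $\varepsilon,I,I'$, the pair $(z,z')$ is centered normal. Its variances are $\|\varepsilon_I\|^2/N$ and $\|\varepsilon_{I'}\|^2/N$, and its covariance is $\|\varepsilon_{I\cap I'}\|^2/N$. Outside a negligible event these are within $\eta$ of $1$, $1$ and $\alpha$.

The events $\mathcal B_j$ contribute $O(e^{-Mt^2})$ to $EVV'$, for every $M$. Up to such terms, (12) gives
$$EVV'\le E|zz'|1\{|z+z'|\ge2(1-\eta)t\}\le e^{-(1-C\eta)t^2/(1+\alpha)}$$
and
$$\begin{aligned}EVV'&\ge P\{z,z'\ge(1+2\eta)t\}-E|zz'|1\{|z-z'|\ge2(1-\eta)t\}\\&\ge e^{-(1+C\eta)t^2/(1+\alpha)}-e^{-(1-C\eta)t^2}.\end{aligned}$$
To bound the joint tail from below, standardize $z$ and $z'$ and use the independence of their sum and difference. For small $\eta$ the subtracted term is of smaller order. Since $\alpha=e^{o(t^2)}$, (13) follows.

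**Case 2: $\alpha\to0$.** Changing the sign of $X_j$ shows that $Eb_j=0$. Fix an integer $K$, and use (F3) to compare with a sample of size $KN$. By Case 1,
$$NE\bar\beta_j^2\le K\alpha\,e^{-(1+o(1))t^2/(1+1/K)}.$$
As $K$ is arbitrary, this is the upper bound in (13).

For the lower bound take $Z$ from Section 6.3, so that $EZ^2=1$. By (12) and Lemma 3,
$$E[\sqrt N\bar\beta_jZ]=\sqrt\alpha\,E[Vz]\ge\sqrt\alpha\,e^{-(1+o(1))t^2/2}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Corollary 2.* For (a), $t_*^2$ may be any sequence of order $\log p$ that is at least $2\log(p/N)$. If $t_*^2\le(1-\eta)(1+\alpha)\log(p/s)$, the second term of Theorem 4 exceeds $R^*$ by a power of $n$. If $t_*^2\ge(1+\eta)(1+\alpha)\log(p/s)$, that term is $o(R^*)$. Minimizing the first term gives the stated limit.

Part (b) is the substitution $t_*=t_0$.

For (c), Theorem 4 gives $R(\bar\beta)\ge n^{o(1)}\{s/N+N^2/(np)\}$, with equality when $\alpha\to0$. The minimum is attained at $N\asymp(snp)^{1/3}$. This size is $o(n)$ and satisfies Condition 2. ∎

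## 7. Proofs of Lemmas

### 7.1 Proof of Lemma 1

Form $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. In each block place one coefficient $a$ at an independent uniform position, where $a^2=2(1-\eta)\log m/n$. Once the other blocks are revealed, one block is observed through $y=aX_K+\varepsilon$, with $K$ uniform.

Let $\iota$ be the log likelihood ratio of $y$ given $X_K$ against $N(0,(1+a^2)I)$. Its mean is at most $(1-\eta)\log m$ and its variance is at most $2\log m$. Under the reference law, any guess $\hat K$ is correct with probability $1/m$. Hence
$$P(\hat K=K)\le P\{\iota>(1-\eta/2)\log m\}+m^{-\eta/2}\to0.$$
The Bayes risk in the block is $a^2P(\hat K\ne K)$, where $\hat K$ is a posterior draw. Sum over the blocks and let $\eta\downarrow0$. ∎

### 7.2 Proof of Lemma 2

In this proof $o(1)$ denotes a term that is below any fixed positive number outside a negligible event. Let $\Delta=b-\beta^*$ and $z=X^T\varepsilon/\|\varepsilon\|\sim N(0,\Sigma)$.

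We have $\|\varepsilon\|=(1+o(1))\sqrt N$. Also $E\|\operatorname{st}(z,t_0)\|^2\le4p\varphi(t_0)/t_0^3=o(N)$. By (F1), for all $x$,
$$\langle z,x\rangle\le t_0\|x\|_1+o(\sqrt N)\|x\|.\tag{14}$$

The same calculation bounds the width of $\{\Sigma^{1/2}x:\|\Sigma^{1/2}x\|=1,\ t_0\|x\|_1\le\sqrt N/4\}$ by $(1/4+o(1))\sqrt N$. By (F1) and (F2), for all $x$,
$$\sqrt N\|\Sigma^{1/2}x\|\le\max\{2\|Xx\|,\ 4t_0\|x\|_1\}.\tag{15}$$

Next we show that
$$\min_{\|u\|=1}\|X^Tu\|_\infty\ge(1-o(1))t_0.\tag{16}$$
Let $K$ count the indices with $|z_j|>(1-\eta)t_0$. Then $EK/N\to\infty$. The indicators are even functions, so their Hermite expansions bound their correlations by $\Sigma_{jk}^2$. Thus $\operatorname{Var}K\le\kappa^2EK$, and $K\ge N$ with probability tending to one.

For $T=\{a:\|a\|_1\le1,\ \|a\|_\infty\le1/N\}$, it follows that $\ell(\Sigma^{1/2}T)\ge(1-o(1))t_0$. This set has radius at most $\sqrt{\kappa/N}$. Now (F1) and (F2) give (16).

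Since $Y\ne0$, we have $v\ne0$. Put
$$a=t_0\|v\|,\qquad m=\frac{\mu\|v\|}{\|\varepsilon\|},\qquad c=\frac{\langle\varepsilon,v\rangle}{\|\varepsilon\|\|v\|}.$$
By (16), $a\le1+o(1)$. Take the inner product of (7) with $v$, and use $\langle g,\Delta\rangle\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$. This gives
$$\|\Delta\|_1\le\|\varepsilon\|\|v\|(c-m)+2\sqrt s\|\Delta\|.\tag{17}$$

Because $\mu\le t_*\sqrt N$ and $st_*^2=o(N)$, (17) implies
$$m(m-c)\le o(1)\|\Delta\|,\qquad t_0\|\Delta\|_1\le\sqrt N\,(2+o(1)\|\Delta\|).$$
The first inequality gives $m\le2+o(1)\|\Delta\|$. Since $\|X\Delta\|\le(1+m)\|\varepsilon\|$, (15) yields $\|\Delta\|\le C$.

Now take the inner product of (7) with $\varepsilon/\|\varepsilon\|^2$, and apply (14) and (17):
$$1\le a(c-m)+mc+o(1).$$
The triple $(a,m,c)$ is bounded, so by compactness it suffices to treat these inequalities without their $o(1)$ terms.

- If $m=0$, then $ac\ge1$, so $a=c=1$.
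- If $m>0$, then $m\le c$ and $1\le c-m(1-c)$. So $c=1$, and then $(1-a)(1-m)\le0$.

In both cases $c=1$ and $\max(a,m)=1$. Finally $t_*\|v\|=\max(a,\,m\|\varepsilon\|/\sqrt N)$, which proves the claim about $v$.

For the moments, $\|b\|_1$ is at most the $\ell_1$ norm of any interpolator. With $G=X\Sigma^{-1/2}$ this gives $\|b\|_1\le\|\beta^*\|_1+\sqrt{\kappa p}\,\|G^+\varepsilon\|$. The variable $\|G^+\varepsilon\|^2$ is a ratio of independent $\chi^2_N$ and $\chi^2_{p-N+1}$ variables, so its fixed moments are bounded. ∎

### 7.3 Proof of Lemma 3

Write $t=t_*$ and $\vartheta=\sqrt N\beta_j^*$. For a nonrandom $d$, let $(b^d,v^d)$ solve the problem with coordinate $j$ frozen at $d/\sqrt N$, and put $g^d=X^Tv^d$.

**Comparison.** Subtracting the optimality conditions gives $\langle g-g^d,b-b^d\rangle=-\mu\|v-v^d\|^2\le0$. Every term with index other than $j$ is nonnegative. Hence
$$(g_j-g^d_j)(\sqrt Nb_j-d)\le0.\tag{18}$$

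**The frozen score.** Fix constants $K,M,A$. We claim that, for $\eta t\le x\le A\sqrt{\log p}$ and $|d-\vartheta|\le Kx$,
$$P\{|tg_j^d-(\vartheta-d+z_j)|\ge x/2\}\le2e^{-Mx^2}+\text{negligible}.\tag{19}$$

Let $\delta=(\vartheta-d)/\sqrt N$, which tends to zero. The frozen problem has design $X_{-j}$ and noise $\varepsilon'=\varepsilon+\delta X_j$. By Lemma 2, for any fixed $\eta'>0$, the vector $u=tv^d-\varepsilon'/\sqrt N$ has norm at most $\eta'$ outside a negligible event.

The Gaussian vector $\xi=X_j-\delta\varepsilon$ is independent of $(X_{-j},\varepsilon')$, and hence of $u$. Since $X_j=(\delta\varepsilon'+\xi)/(1+\delta^2)$,
$$tg^d_j-(\vartheta-d+z_j)=(\vartheta-d)\Big(\frac{\|X_j\|^2}N-1\Big)+\frac{\delta\langle\varepsilon',u\rangle}{1+\delta^2}+\frac{\langle\xi,u\rangle}{1+\delta^2}.$$
For small $\eta'$, the first two terms are each at most $x/8$ in absolute value, outside a negligible event. The third is conditionally centered normal with variance at most $\eta'^2$. This proves (19).

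**Conclusion.** Let $\tilde\vartheta=\operatorname{st}(\vartheta+z_j,t)$. Take $K$ large, depending on $M$ and $\eta$. Then $|\tilde\vartheta-\vartheta|\le t+|z_j|\le(K-1)x$, except with probability $2e^{-Mx^2}$ plus a negligible term.

Suppose this holds and $e_j>x$. The grid $\vartheta+(x/4)\mathbb Z$ has a point $d\in[\tilde\vartheta+x/2,\ \tilde\vartheta+3x/4]$, and $|d-\vartheta|\le Kx$. Let $\varsigma=1$ if $d\ge0$, and $\varsigma=-1$ otherwise.

Since $\sqrt Nb_j>d$, (18) gives $g_j^d\ge g_j\ge\varsigma$. The definition of soft thresholding gives $\vartheta+z_j-d\le t\varsigma-x/2$. So the event in (19) occurs at one of $O(K)$ nonrandom grid points. The case $e_j<-x$ is symmetric. Thus, for every fixed $M$,
$$P(|e_j|>x)\le C_Me^{-Mx^2}+\text{negligible},\qquad \eta t\le x\le A\sqrt{\log p}.$$

Choose $A$ so that this range is nonempty. At its upper end the probability is negligible, because $M$ is arbitrary. Integrate the tail over the range, and use the polynomial moments from Lemma 2 beyond it. This handles the first part of $\mathcal B_j$. The second part follows from (18) and (19) with $d=\vartheta=0$ and $x=\eta t$. ∎

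### 7.4 Proof of Lemma 4

Average (3) over the size $N$. For given $(\zeta,r,t)$ only $N=\|b\|_0$ contributes, and $\mathcal J\le\kappa N$. So on $\mathcal R$ the density is at most
$$CDt_0\,\varphi(r-t\langle h,w\rangle)\,\varphi_p(\zeta).\tag{20}$$

Let $\mathcal E_{r,t}$ be the set of $\zeta$ for which
$$N_0\le\|b\|_0\le2N_0,\qquad\|h\|\le C_0,\qquad|r-t\langle h,w\rangle|\le\log p.$$
By Lemma 2 and (20), outside a negligible event $(r,t)\in\mathcal R$ and $\zeta\in\mathcal E_{r,t}$. By (20) again, the pairs with $\mathbb G(\mathcal E_{r,t})\le p^{-M-3}$ contribute $o(p^{-M})$.

We show that, for fixed $r$, the remaining values of $t$ form a set of diameter at most $\log p/\sqrt{N_0}$. The remaining pairs then cover an area of at most $2\log p$, and integrating (20) proves the lemma.

Suppose that $t<t'$ are two such values and that $d=(t'-t)\sqrt{N_0}>\log p$. By (F1), there are $\zeta\in\mathcal E_{r,t}$ and $\zeta'\in\mathcal E_{r,t'}$ with $\|\zeta-\zeta'\|\le C\sqrt{\log p}=o(d)$. Primes denote the solution of (2) at $(\zeta',r,t')$. Put
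$$\omega=\|t'w'-tw\|,\qquad L=\|b\|_1-\|b'\|_1.$$

**A lower bound on $L$.** On the support of $b'$, which has at least $N_0$ elements, $|t'g'_j-tg_j|\ge t'-t$. Hence $\omega\ge d/\sqrt\kappa$.

Convexity gives $\langle h-h',w'\rangle\le L\le\langle h-h',w\rangle$. Since $r(h-h')=t'w'-tw+\zeta-\zeta'$,
$$\frac{\omega^2}{2r}\le\langle h-h',\,t'w'-tw\rangle\le(t'-t)L.$$
Because $b-b'$ has at most $4N_0$ nonzero entries, we also have $L\le2\sqrt{\kappa N_0}\,\|h-h'\|\le4\sqrt{\kappa N_0}\,\omega/r$. These inequalities and $r\le2\sqrt{N_0}$ give
$$\omega\le8\sqrt\kappa\,d,\qquad L\ge d/(4\kappa).\tag{21}$$

**An upper bound on $L$.** Since $\langle h,w\rangle=\|b\|_1-\langle\beta^*,g\rangle$,
$$L=\langle h,w\rangle-\langle h',w'\rangle+\langle\beta^*,g-g'\rangle.$$
By the definition of $\mathcal E_{r,t}$, the first difference is at most $r(t'-t)/t^2+2\log p/t$. This is $o(d)$, because $t\to\infty$.

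If $j\in S$ and $g_j\ne g_j'$, then $b_j$ or $b'_j$ does not have the sign of $\beta^*_j$. In that case $|\beta_j^*|\le|b_j-\beta^*_j|+|b'_j-\beta^*_j|$. Therefore
$$|\langle\beta^*,g-g'\rangle|\le C\|(g-g')_S\|\le C\{\sqrt\kappa\,\omega+(t'-t)\sqrt s\}/t=o(d).$$
So $L=o(d)$, which contradicts (21). ∎

### 7.5 Proof of Lemma 5

The subdifferential is monotone, so (2) makes both $rh$ and $tw$ 1-Lipschitz functions of $\zeta$. Since $\Sigma_{jj}=1$, the score $tg_j$ is 1-Lipschitz. The variable $r(b_j-\beta_j^*)$ is $\sqrt\kappa$-Lipschitz.

Let the superscript $0$ denote the solution of (2) with the same $\zeta$ and with $\beta^*=0$. This solution is odd in $\zeta$, so it has mean zero.

We have $r(h-h^0)=-t(w-w^0)$. In the inner product $\langle b-\beta^*-b^0,\,g-g^0\rangle$, the terms outside $S$ are nonnegative. Hence
$$r\|h-h^0\|^2\le2t\sqrt{\kappa s}\,\|h-h^0\|.$$
It follows that both $\|E\,tg\|$ and $\|E\,r(b-\beta^*)\|$ are at most $2\kappa t\sqrt s$.

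Define
$$J=S\cup\{j:|E\,tg_j|>\eta t\}\cup\{j:|E\,r(b_j-\beta_j^*)|>t\}.$$
Then $|J|\le Cs$. The means are continuous in $(r,t)$, so $J$ is measurable.

If $j\notin J$ and $b_j\ne0$, then $|tg_j|=t$, which is a deviation of at least $(1-\eta)t$ from the mean. Now (F1) and $t\ge(1-\eta)t_0$ give (i).

By (F1) and a union bound, with probability at least $1-p^{-M-2}$ all the variables $r(b_j-\beta^*_j)$ are within $C\sqrt{\log p}$ of their means. Since $r^2\asymp n$ and $t^2=O(\log p)$, this gives (ii). ∎

### 7.6 Proof of Lemma 6

For any $m\times N$ matrix $O$ with orthonormal rows, invariance gives $\|\psi\|_{L^2}^2=E[F(W)\psi(OW)]$. Let $\Psi(W)$ be the average of $\psi(OW)$ over a uniformly distributed $O$. Hölder's inequality gives
$$\|\psi\|_{L^2}^2\le\theta^{1-1/q}\|\Psi\|_{L^q}.$$

We have $E\Psi^q=E\prod_{i=1}^q\psi(O_iW)$ with independent uniform $O_i$. Represent $O_i=(\Gamma_i\Gamma_i^T)^{-1/2}\Gamma_i$, where the $\Gamma_i$ are the row blocks of a $qm\times N$ standard Gaussian matrix $\Gamma$. By (F2), with probability at least $1-2e^{-N/800}$,
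$$\Big\|\sum_iO_i^TO_i\Big\|_{\rm op}\le\frac{s_{\max}(\Gamma)^2}{s_{\min}(\Gamma)^2}\le\Big(\frac{1.15}{0.85}\Big)^2<2.$$

On this event apply (F4), and otherwise use $\psi\le1$. This yields $\|\Psi\|_{L^q}\le\|\psi\|_{L^2}+\delta$ with $\delta=2e^{-N/(800q)}$. Finally, for nonnegative numbers, $x^2\le a(x+\delta)$ implies $x\le a+\delta$. ∎
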